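# Sharp Worst-Case Bounds for Computing the LOREC Covariance Estimator by Spectral and Entrywise Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LOREC estimator of Luo (2011) splits a covariance matrix into low rank and sparse parts, and its algorithm has objective error $O(t^{-2})$ after $t$ singular value decompositions. We study how far this can be improved by methods that alternate arbitrary matrix algebra with arbitrary entrywise maps, without random matrices or access to individual coordinates. When the dimension may grow linearly with $t$, the best worst-case Frobenius error in the estimate after $t$ rounds lies between $R/\{\sqrt8(t+1)\}$ and $R/\{\sqrt8(t+1/4)\}$, where $R$ is the initial distance to a solution. The objective rate $t^{-2}$ is optimal in this class, even for well conditioned inputs and the default start. Near a nondegenerate solution whose tangent spaces meet at an angle of at least $\theta$, the best dimension-free contraction factor is exactly $(1-\sin\theta)/(1+\sin\theta)$. A geometric lower bound persists for small worst-case perturbations of covariance matrices that meet Luo's identifiability and signal conditions.

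## 1 Introduction

Factor and random effects models lead to covariance matrices with a low rank part and a sparse part. Procedures that separate the two usually alternate between shrinking eigenvalues and shrinking entries. The singular value decomposition (SVD) dominates the cost of each alternation, so it is natural to ask how many alternations are necessary.

Let $\Sigma_n$ be a symmetric $p\times p$ input, typically a sample covariance. The LOREC estimate (Luo, 2011) is $\hat\Sigma=\hat L+\hat S$, where $(\hat L,\hat S)$ minimizes
$$F(L,S)=\tfrac12|L+S-\Sigma_n|_F^2+\lambda\|L\|_*+\rho|S|_1. \tag{1}$$
Farnè and Montanari (2021) use a close variant for factor analysis. For a starting pair $(L_0,S_0)$, put
$$R^2=|L_0-\hat L|_F^2+|S_0-\hat S|_F^2.$$
Luo's Theorem 5 states that an accelerated gradient method, with one SVD per iteration, satisfies
$$F(L_t,S_t)-F(\hat L,\hat S)\le \frac{8R^2}{(t+1)^2}. \tag{2}$$
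This implies $|L_t+S_t-\hat\Sigma|_F\le 4R/(t+1)$.

The rate $t^{-2}$ is optimal for black-box convex optimization (Nemirovski and Yudin, 1983; Nesterov, 2004). Lower bounds are also known for proximal oracles (Woodworth and Srebro, 2016), and Jang et al. (2023) found the exact complexity of black-box composite minimization. These results do not apply to (1), because they let an adversary choose the functions. In (1) the penalties are fixed and known, and the Hessian of the loss has only two distinct eigenvalues. Moreover, one SVD can solve any $p\times p$ linear system, including the tridiagonal system in the classical hard example. On the positive side, Agarwal et al. (2012) proved geometric convergence for related decomposition problems, up to statistical precision.

This paper proves lower bounds for (1) itself. They hold for the $t$-round methods of Section 2, which may use unlimited matrix algebra, followed by unlimited entrywise maps, in each round.

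1. The constant $4$ in the bound for $\hat\Sigma$ can be lowered asymptotically to $1/\sqrt8$, and no further. This determines the worst-case number of rounds to within one.
2. The rate in (2) cannot be improved, and its constant cannot go below $1/16$.
3. For nondegenerate, identifiable solutions, we determine the best local linear rate exactly.

The hard inputs have dimension proportional to the number of rounds. This restriction is necessary, since $2p$ rounds always suffice in our model.

The construction borrows from graph isomorphism. It adapts the parity gadgets of Cai et al. (1992), arranged along a strip as in Fürer (2001). The closest earlier work is by Lichter et al. (2019). Their walk refinement is essentially our notion of a round, and they showed that it can take linearly many rounds to stabilize. Qian and Morris (2026) related Weisfeiler–Leman refinement to the ability of neural networks to represent solutions of semidefinite programs. Our contribution is to realize such gadgets as exact solutions of (1), with weights that give sharp convergence rates.

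Section 2 defines the class of methods, and Section 3 states the results. The algorithms that attain the bounds appear in Section 4, followed by a discussion in Section 5. Complete proofs are in the supplementary materials at the end.

**Notations.** We write $|M|_F$, $|M|_1$ and $|M|_\infty$ for the entrywise $\ell_2$, $\ell_1$ and maximum norms. The spectral and nuclear norms are $\|M\|$ and $\|M\|_*$. For vectors, $|x|$ is the Euclidean norm and $x\vee y=xy^T+yx^T$. The maps $\mathcal T_s$ and $\mathcal D_s$ soft-threshold entries and singular values at level $s$. Inputs, starting matrices and minimizers are taken to be symmetric. The *default start* is Luo's choice $L_0=S_0=\operatorname{diag}(\Sigma_n)/2$. The letter $C$ denotes a positive constant that may change between appearances.

## 2 Method

A pair $(\hat L,\hat S)$ minimizes (1) if and only if its residual $\hat W=\Sigma_n-\hat L-\hat S$ satisfies
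$$\|\hat W\|\le\lambda,\quad \langle \hat W,\hat L\rangle=\lambda\|\hat L\|_*,\qquad |\hat W|_\infty\le\rho,\quad \langle \hat W,\hat S\rangle=\rho|\hat S|_1. \tag{3}$$
Thus $\hat W$ is the Frobenius projection of $\Sigma_n$ onto $\{W:\|W\|\le\lambda,\ |W|_\infty\le\rho\}$. In particular, $\hat\Sigma$ is unique and is a 1-Lipschitz function of $\Sigma_n$. Bounding the penalties below by $\langle\hat W,L+S\rangle$ gives
$$F(L,S)-F(\hat L,\hat S)\ge\tfrac12|L+S-\hat\Sigma|_F^2. \tag{4}$$

An *entrywise operation* sends matrices $M^1,\dots,M^s$ to the matrix with entries $\varphi(M^1_{ij},\dots,M^s_{ij})$. The function $\varphi$ is arbitrary, but is the same at every position.

**Definition.** Let $\mathcal M_0$ consist of the results of all entrywise operations on $I,\Sigma_n,L_0,S_0$. Let $\mathcal M_{t+1}$ consist of the results of all entrywise operations on members of the matrix algebra generated by $\mathcal M_t$. A *$t$-round method* is any procedure whose output matrices lie in $\mathcal M_t$.

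Each $\mathcal M_t$ is a linear space closed under transposition. By polynomial interpolation, the algebra it generates is closed under inversion, singular value thresholding, and every spectral function of a symmetric matrix. All scalars and scalar functions may depend on the instance in any way.

The class therefore contains Luo's algorithm, alternating hard or soft thresholding, and ADMM with the usual splitting of (1). It also contains their variants with momentum, line search, restarts or learned thresholds. It excludes methods that draw random matrices, single out coordinates by their labels, or solve general linear systems in $p^2$ unknowns.

Our hard inputs contain a chain of components that occur in $\hat L$, $\hat S$ and $\hat W$ but cancel in their sum. The links of the chain alternate between two kinds. One kind can be crossed only by matrix algebra, and the other only by an entrywise operation. Each round therefore advances a fixed distance along the chain.

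## 3 Theoretical Guarantees

### 3.1 Results for General Inputs

**Theorem 1.** *Let $t\ge1$.*

*(a) Algorithm 1 in Section 4 is a $t$-round method that uses $t$ SVDs. For all inputs, penalties, starts and minimizers, its output satisfies*
$$|\Sigma_{(t)}-\hat\Sigma|_F\le\frac{R}{\sqrt8\,(t+1/4)}.$$

*(b) Let $p=128(t+3)$, $\lambda=35$ and $\rho=1$. There are an input, a minimizer and a start with $R>0$ such that*
$$|M-\hat\Sigma|_F\ge\frac{R}{\sqrt8\,(t+1)}\qquad\text{for every }M\in\mathcal M_t.$$
*The eigenvalues of the input lie in $[179,357]$, so its condition number is below 2. The matrix $\hat L$ is positive semidefinite of rank $t+1$. The matrix $\hat S$ is positive definite with at most 129 nonzero entries per row.*

For $\epsilon\le0.1$, the number of rounds needed to guarantee error at most $\epsilon R$ in all dimensions therefore lies between
$$\Big\lceil\frac1{\sqrt8\,\epsilon}-1\Big\rceil\quad\text{and}\quad\Big\lceil\frac1{\sqrt8\,\epsilon}-\frac14\Big\rceil.$$
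These integers differ by at most one. In the worst case, arbitrary matrix algebra and arbitrary entrywise maps save at most one round over plain soft thresholding.

The next result returns to the objective bound (2).

**Corollary 2.** *(a) In the instance of Theorem 1(b), all $L,S\in\mathcal M_t$ satisfy*
$$F(L,S)-F(\hat L,\hat S)\ge\frac{R^2}{16(t+1)^2}.$$

*(b) There is a second input, with the same dimension, penalties and structural properties, for which the default start gives*
$$|M-\hat\Sigma|_F\ge\frac1{\sqrt{t+1}},\qquad F(L,S)-F(\hat L,\hat S)\ge\frac{R^2}{C(t+1)^2}$$
*for all $M,L,S\in\mathcal M_t$. Here $C$ is an absolute constant.*

The hard inputs have repeated entries, whereas a Gaussian sample covariance does not. A sufficiently irregular entrywise map could exploit this difference. For stable methods and large samples, the lower bound persists.

**Corollary 3.** *Let $\Sigma^*$ be the input in Corollary 2(b), and keep the same penalties. Consider a $t$-round method with the default start whose output is a $K$-Lipschitz function of the input in Frobenius norm, where $K\ge1$. Let $\Sigma_n$ be the sample covariance of $n\ge CK^2p^3$ independent Gaussian vectors with covariance $\Sigma^*$, for a large absolute constant $C$. With probability at least $0.99$, the output is at Frobenius distance at least $1/(2\sqrt{t+1})$ from the LOREC estimate based on $\Sigma_n$.*

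### 3.2 Results for Identifiable Structures

Faster convergence is possible when the two components are well separated. Let $\hat P$ be the orthogonal projection onto the range of $\hat L$. The projection onto the low rank tangent space is
$$\mathcal P_TZ=Z-(I-\hat P)Z(I-\hat P).$$
Let $\Omega$ be the space of symmetric matrices supported within the support of $\hat S$. For $0<\theta<\pi/2$ and $\delta>0$, call a solution *$(\theta,\delta)$-regular* if:

- $|\mathcal P_TZ|_F\le\cos\theta\,|Z|_F$ for all $Z\in\Omega$;
- every eigenvalue of $\Sigma_n-\hat S$ is at distance at least $\delta$ from $\pm\lambda$;
- every entry of $\Sigma_n-\hat L$ is at distance at least $\delta$ from $\pm\rho$.

**Theorem 4.** *Let $q=(1-\sin\theta)/(1+\sin\theta)$. The constants $C$ below depend only on $\theta$ and $r$.*

*(a) Let $q<r<1$. If the solution is $(\theta,\delta)$-regular and $R\le\delta/C$, then Algorithm 2 in Section 4 satisfies*
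$$|\Sigma_{(t)}-\hat\Sigma|_F\le Cr^tR\qquad\text{for all }t\ge1.$$

*(b) Let $0<r<q$. There is $\delta=\delta(\theta,r)>0$ with the following property. For every $N\ge1$, there are instances of dimension $p\le CN$, with positive definite input, a $(\theta,\delta)$-regular solution and arbitrarily small $R>0$, such that*
$$|M-\hat\Sigma|_F\ge r^tR/C\qquad\text{for all }t\le N\text{ and }M\in\mathcal M_t.$$

Thus $q$ is the infimum of the local contraction factors that can be guaranteed uniformly in the dimension.

Geometric lower bounds also hold under the structural assumptions of Luo's Theorem 1. For $\Sigma^*=L^*+S^*$, let $\xi$ be the maximum of $|Z|_\infty/\|Z\|$ over the tangent space at $L^*$. Let $\mu$ be the maximum of $\|Z\|/|Z|_\infty$ over matrices supported within the support of $S^*$.

**Corollary 5.** *Fix $C_2,C_3,\eta>0$ and let $\rho=1$. There are $\lambda,C>0$ and $r\in(0,1)$, depending only on $C_2,C_3,\eta$, with the following property. For every $N\ge1$, there are positive definite matrices $\Sigma^*=L^*+S^*$ and $\Sigma_n$, of dimension $p\le CN$, such that:*

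1. *$\Sigma^*$ has condition number at most 2, and $9\xi\le\rho/\lambda\le1/(6\mu)$. In particular, $\mu\xi\le1/54$.*
2. *The nonzero eigenvalues of $L^*$ exceed $C_2\lambda/\xi^2$, and the nonzero entries of $S^*$ exceed $C_3\lambda/\mu$ in magnitude.*
3. *$\|\Sigma_n-\Sigma^*\|\le\eta\lambda$ and $|\Sigma_n-\Sigma^*|_\infty\le\eta\rho$.*
4. *With the default start, $|M-\hat\Sigma|_F\ge r^t/C$ for all $t\le N$ and $M\in\mathcal M_t$.*

Accuracy $\epsilon$ then requires a number of rounds of order at least $\min\{p,\log(1/\epsilon)\}$. The perturbation $\Sigma_n-\Sigma^*$ in this corollary is deterministic.

## 4 Algorithm and Complexity

The first algorithm is Peaceman–Rachford splitting (Lions and Mercier, 1979) with increasing thresholds.

> **Algorithm 1.** Set $Q_0=(\Sigma_n-L_0+S_0)/2$. For $k=0,\dots,2t$, put $\gamma_k=k+1/2$ and
> $$B_k=\begin{cases}\mathcal T_{\gamma_k\rho}(Q_k),&k\text{ even},\\ \mathcal D_{\gamma_k\lambda}(Q_k),&k\text{ odd},\end{cases}\qquad Q_{k+1}=\Sigma_n+Q_k-2B_k.$$
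> Return $\Sigma_{(t)}=\Sigma_n-(Q_{2t}-B_{2t})/\gamma_{2t}$.

Acceleration by varying the step size is a known device; see Chambolle and Pock (2011) and Bredies and Sun (2016). Chari et al. (2026) study optimal schemes of this kind in the oracle model.

The second algorithm is a proximal form of the heavy ball method (Polyak, 1964). Write $\mathcal C(M)=M-\mathcal D_\lambda(M)$ for the map that clips eigenvalues to $[-\lambda,\lambda]$.

> **Algorithm 2.** Given $\theta$, take $q$ from Theorem 4 and set $\alpha=(1+q)^2$, $S_{-1}=S_0$. Iterate
> $$S_{k+1}=\mathcal T_{\alpha\rho}\big(S_k+\alpha\,\mathcal C(\Sigma_n-S_k)+q^2(S_k-S_{k-1})\big).$$
> Return $\Sigma_{(t)}=\Sigma_n-\mathcal C(\Sigma_n-S_{t-1})$.

This is also a $t$-round method with $t$ SVDs. Its analysis follows the usual route of support identification and linearization (Liang et al., 2017). The factor $q$ is familiar from optimally relaxed projections onto two subspaces (Fält and Giselsson, 2017). We claim no novelty for either algorithmic principle. The algorithms serve to show that the lower bounds are sharp.

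Finally, the dimension of our examples has the smallest possible order.

**Proposition 6.** *For every instance, $\hat\Sigma\in\mathcal M_{2p}$.*

This follows from a theorem of Lichter et al. (2019). It is a statement about the model and does not provide an exact numerical algorithm.

## 5 Discussion

Within the class studied here, Luo's guarantee for the covariance estimate can be improved by an asymptotic factor of exactly $8\sqrt2$. For the objective value, we have determined the rate but not the constant. Theorem 1 of Jang et al. (2023), applied with smoothness constant 2, replaces the 8 in (2) by 2. The best constant therefore lies in $[1/16,2]$.

The lower bounds concern computing the LOREC estimate in the worst case. They do not say that many rounds are needed to reach statistical accuracy on typical data. They also rely on the method treating all coordinates alike. Any improvement must use more structure in the input or leave this class, for example through coordinate updates, randomization or general Newton systems.

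## Supplementary Materials: Proofs

### A.1 Spaces that confine the iterates

Fix $N\ge1$, a power of two $m_0\ge16$, and an integer $m$ with $m=m_0$ or $m\ge m_0+16$. Index the $p=8m(N+3)$ coordinates by
$$(k,z,j),\qquad -1\le k\le N+1,\quad z=(a,b,c)\in\{\pm1\}^3,\quad 1\le j\le m.$$
We call $k$ the *cell*. For each monomial $\phi\in\{1,a,b,c,ab,ac,bc,abc\}$, let $\phi_k\in\mathbb R^{8(N+3)}$ have entries $\phi(z)/\sqrt8$ in cell $k$ and zero elsewhere. These vectors form an orthonormal basis.

For $-1\le t\le N$, partition this basis into the following classes and singletons:
$$\{1_k:-1\le k\le N+1\},\qquad \{(bc)_{k-1},(ab)_k\}\quad(1\le k\le N),$$
$$\{c_{k-1},b_k,a_{k+1}\}\quad(0\le k\le t),\qquad \{c_{k-1},a_{k+1}\}\quad(t<k\le N).$$
Let $\mathcal A_t$ be spanned by the matrices $\phi\psi^T\otimes M$, where $\phi,\psi$ lie in the same class and $M$ is any $m\times m$ matrix. This is a matrix algebra containing $I$.

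For $0\le t\le N$, let $\mathcal E_t$ be spanned by $\mathcal A_{t-1}$, the matrices $c_{t-1}b_t^T\otimes M$, and their transposes. Then $\mathcal A_{t-1}\subset\mathcal E_t\subset\mathcal A_t$.

**Lemma 7.** *Each $\mathcal E_t$ is closed under entrywise operations. If $\Sigma_n,L_0,S_0\in\mathcal E_0$, then $\mathcal M_t\subset\mathcal E_t$ for $0\le t\le N$.*

*Proof.* Regard the entry at $((k,z,j),(k',z',j'))$ as a function of $(z,z')$. A matrix lies in $\mathcal E_t$ exactly when, for all $k,k',j,j'$, this function lies in the span of the monomials below. Reversed pairs of cells are obtained by transposition.

| Pair of cells | Allowed monomials |
|---|---|
| $(k,k)$ | $\phi(z)\phi(z')$ for the eight monomials $\phi$ |
| $(k-1,k)$ with $1\le k\le t$ | $1,\ bca'b',\ ba',\ cb'$ |
| $(k-1,k)$ with $t<k\le N$ | $1,\ bca'b'$ |
| any other pair | $1$ and at most one other monomial |

Every monomial has square 1, and $(ba')(cb')=bca'b'$. Each list is therefore a group, so its span is an algebra of functions containing the constants. On a finite set, any function $\varphi$ agrees with a polynomial. This proves the first claim.

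For the second, $\mathcal M_0\subset\mathcal E_0$. If $\mathcal M_t\subset\mathcal E_t$ and $t<N$, then the algebra generated by $\mathcal M_t$ lies in $\mathcal A_t\subset\mathcal E_{t+1}$. Hence $\mathcal M_{t+1}\subset\mathcal E_{t+1}$. ∎

### A.2 Building an input from its solution

Let $J=\{1,\dots,m_0\}$. In $\mathbb R^m$, put $u=\mathbf 1_J/\sqrt{m_0}$ and $v=\mathbf 1/\sqrt m$. Write $\mathbf a_k=a_k\otimes u$, and define $\mathbf b_k,\mathbf c_k$ likewise. For $0\le k\le N$, let
$$V_k=\operatorname{span}(c_{k-1},a_{k+1})\otimes\operatorname{span}(u,v),\qquad U_k=V_k\oplus\mathbb R\mathbf b_k.$$
The spaces $U_k$ are mutually orthogonal.

Let $\Gamma$ consist of the positions $((k-1,z,j),(k,z',j'))$ and their transposes, where
$$1\le k\le N,\qquad j,j'\in J,\qquad bc=a'b'.$$
The last condition is equivalent to $ba'=cb'$. Let $H_0$ be a symmetric Hadamard matrix of order $m_0$, padded with zeros to order $m$, and put
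$$H=4\sum_{k=1}^N\big[1_{k-1}\vee1_k+(bc)_{k-1}\vee(ab)_k\big]\otimes H_0\ \in\mathcal A_{-1}.$$
Its entries are $\pm1$ on $\Gamma$ and zero elsewhere. The two sums in brackets act on orthogonal subspaces and have norms at most 2 and 1. Hence $\|H\|\le8\sqrt{m_0}$. Also, $H$ annihilates every $U_k$.

**Lemma 8.** *Let $\rho=1$ and $\lambda\ge8\sqrt{m_0}+3$. Take real numbers $x_0,\dots,x_N$, set $x_{N+1}=0$, and put*
$$\mathbf s_k=x_k\mathbf c_{k-1}+x_{k+1}\mathbf a_{k+1},\qquad X=\sum_{k=1}^Nx_k(\mathbf b_{k-1}\vee\mathbf a_k+\mathbf c_{k-1}\vee\mathbf b_k).$$
*For $0\le k\le N$, take $\mathbf l_k,\mathbf w_k\in V_k$, a number $\beta_k>0$, and a symmetric matrix $Y_k$ with range in $U_k$. Write $\mathbf g_k=\mathbf l_k+\beta_k\mathbf b_k$ and $Y=\sum_kY_k$. Suppose that:*

1. *$\mathbf l_k+\mathbf w_k+\mathbf s_k=0$;*
2. *$\langle\mathbf w_{k-1},\mathbf a_k\rangle+\langle\mathbf w_k,\mathbf c_{k-1}\rangle=0$ for $1\le k\le N$;*
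3. *$Y_k\mathbf b_k-\mathbf w_k\in\mathbb R\mathbf b_k$, $\ Y_k\mathbf g_k=\lambda\mathbf g_k$, and $\|Y_k\|\le\lambda$;*
4. *$|Y|_\infty\le5/6$.*

*Then, for any $d>0$ and $h>|X|_\infty$, the pair*
$$\hat L=\sum_{k=0}^N\mathbf g_k\mathbf g_k^T/\beta_k,\qquad \hat S=dI+hH+X$$
*minimizes (1) for an input $\Sigma_n\in\mathcal E_0$. For every start in $\mathcal E_0$, including the default start,*
$$|M-\hat\Sigma|_F\ge\sqrt2\,|\mathbf w_t^+|\qquad(0\le t\le N,\ M\in\mathcal M_t), \tag{5}$$
*where $\mathbf w_t^+$ is the restriction of $\mathbf w_t$ to cell $t+1$.*

*Proof.* **The residual.** Partition the coordinates into the groups $\{(k,z)\}\times J$ and, when $m>m_0$, the groups $\{(k,z)\}\times J^c$. Every group $G$ has at least 16 elements. Vectors in the spaces $U_k$ are constant on groups, so $Y$ takes a constant value $\bar Y_G$ on $G\times G$. Define the block diagonal matrix
$$\Delta=\bigoplus_G(1-\bar Y_G)\frac{|G|\,I-\mathbf 1\mathbf 1^T}{|G|-1}.$$
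It annihilates every $U_k$. By condition 4, $0\preceq\Delta\preceq2I$, and its off-diagonal entries are at most $11/90$ in magnitude. Since $Y\in\mathcal A_N$, the diagonal of $Y$ does not depend on $z$. Hence $\Delta\in\mathcal A_{-1}$. Set
$$\hat W=Y+H+\Delta,\qquad \Sigma_n=\hat L+\hat S+\hat W.$$

**Spectral optimality.** The matrix $H+\Delta$ annihilates all the $U_k$ and has norm at most $\lambda-1$. By condition 3, $\|\hat W\|\le\lambda$ and $\hat W\hat L=\lambda\hat L$. Since $\hat L\succeq0$, the first two conditions in (3) hold.

**Entrywise optimality.** By condition 3, the matrix $Y-\sum_k\mathbf w_k\vee\mathbf b_k$ is a sum of matrices acting within the $V_k$ and of multiples of $\mathbf b_k\mathbf b_k^T$. It lies in $\mathcal A_{-1}$ and vanishes between adjacent cells.

At a position $((k-1,z,j),(k,z',j'))$ with $1\le k\le N$ and $j,j'\in J$, the entries of $Y$ and $X$ are therefore
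$$\frac{\langle\mathbf w_{k-1},\mathbf a_k\rangle\,ba'+\langle\mathbf w_k,\mathbf c_{k-1}\rangle\,cb'}{8m_0}\qquad\text{and}\qquad\frac{x_k(ba'+cb')}{8m_0}.$$
By condition 2, $Y$ vanishes on $\Gamma$. The matrix $X$ vanishes outside $\Gamma$. Thus the support of $\hat S$ is the diagonal together with $\Gamma$, and $\hat W=\operatorname{sign}(\hat S)$ there. Elsewhere,
$$|\hat W_{ij}|\le5/6+11/90=43/45. \tag{6}$$
This proves (3).

**Cancellation.** We have $X=\sum_{k=0}^N\mathbf s_k\vee\mathbf b_k-x_0\,\mathbf c_{-1}\vee\mathbf b_0$. Modulo $\mathcal A_{-1}$, condition 1 gives
$$\Sigma_n\equiv\sum_{k=0}^N(\mathbf l_k+\mathbf w_k)\vee\mathbf b_k+X=-x_0\,\mathbf c_{-1}\vee\mathbf b_0.$$
So $\Sigma_n\in\mathcal E_0$, and the default start lies in $\mathcal E_0$ by Lemma 7.

For $M\in\mathcal M_t$, write $M-\hat\Sigma=(M-\Sigma_n)+\hat W$. The first term lies in $\mathcal E_t$ by Lemma 7. The span of the matrices $a_{t+1}b_t^T\otimes M'$ and their transposes is orthogonal to $\mathcal E_t$. The component of $\hat W$ in this span is $\mathbf w_t^+\vee\mathbf b_t$, which gives (5). ∎

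The *projected start* consists of the orthogonal projections of $\hat L$ and $\hat S$ onto $\mathcal E_0$. For this start,
$$R^2=4\sum_{k=1}^Nx_k^2+2|\mathbf l_0^+|^2+2\sum_{k=1}^N|\mathbf l_k|^2, \tag{7}$$
where $\mathbf l_0^+$ is the restriction of $\mathbf l_0$ to cell 1.

### A.3 Proofs of Theorem 1(b) and Corollaries 2 and 3

Take $N=t$, $m=m_0=16$, $\lambda=35$, $h=1$ and $d=250$. For $0<\tau\le1$ and $1\le k\le N$, put
$$y_0=\tau,\qquad y_k=\frac{\tau}{\sqrt{4k^2-1}},\qquad y_{N+1}=\frac{\tau}{\sqrt{2N+1}},$$
$$x_0=2(1+\tau)\tau,\qquad x_k=2k(1+\tau)y_k.$$
Define $\mathbf w_k=-y_k\mathbf c_{k-1}+y_{k+1}\mathbf a_{k+1}$ and $\mathbf l_k=-\mathbf s_k-\mathbf w_k$. Conditions 1 and 2 of Lemma 8 hold.

We claim that
$$x_ky_k-x_{k+1}y_{k+1}=(1+\tau)(y_k^2+y_{k+1}^2),\qquad 0\le k\le N.$$
Divide by $(1+\tau)\tau^2$. For $k=0$ the claim reads $2-\frac23=1+\frac13$. For $1\le k\le N$ it follows from
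$$\frac{2k-1}{4k^2-1}=\frac1{2k+1}=\frac{2k+3}{4(k+1)^2-1},$$
where only the first equality is needed at $k=N$. Consequently,
$$\langle\mathbf l_k,\mathbf w_k\rangle=x_ky_k-x_{k+1}y_{k+1}-|\mathbf w_k|^2=\tau|\mathbf w_k|^2.$$

Let $\Pi_k$ be the orthogonal projection onto the three-dimensional space $U_k$, and set
$$\beta_k=\tau\lambda,\qquad\kappa_k=|\mathbf w_k|^2/\lambda,\qquad\mathbf n_k=\kappa_k\mathbf b_k-\mathbf w_k,\qquad Y_k=\lambda\Pi_k-\mathbf n_k\mathbf n_k^T/\kappa_k.$$
Then $Y_k\mathbf b_k=\mathbf w_k+(\lambda-\kappa_k)\mathbf b_k$ and $\langle\mathbf n_k,\mathbf g_k\rangle=0$. The eigenvalues of $Y_k$ on $U_k$ are $\lambda,\lambda,-\kappa_k$, with $0<\kappa_k<1$. This verifies condition 3.

The three basis vectors of $U_k$ lie in different cells and have nonzero entries $\pm1/\sqrt{128}$. Thus $|Y_k|_\infty\le35/128$. At most three of the spaces $U_k$ meet any cell, so $|Y|_\infty\le105/128<5/6$. This verifies condition 4.

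For $k\ge1$ we have $x_k\le4\tau/\sqrt3$. Hence $|X|_\infty<1$, and $\|X\|<4$ because $X$ is an orthogonal sum over the $U_k$. Both coefficients of $\mathbf l_k$ are at most $3\tau$ in magnitude, so
$$\|\hat L\|=\max_k\big(\beta_k+|\mathbf l_k|^2/\beta_k\big)<36.$$
Together with $\|H\|\le32$ and $\|\hat W\|\le35$, this places the spectrum of $\Sigma_n$ in $[179,357]$. It also shows that $\hat S\succ0$. The rank of $\hat L$ is $N+1$, and each row of $\hat S$ has at most $8m_0+1=129$ nonzero entries.

By (5), for either the projected or the default start, every $M\in\mathcal M_N$ satisfies
$$|M-\hat\Sigma|_F^2\ge\frac{2\tau^2}{2N+1}. \tag{8}$$

**Theorem 1(b) and Corollary 2(a).** Use the projected start. Since $\sum_{k=1}^N(4k^2-1)^{-1}=N/(2N+1)$, formula (7) gives
$$R^2=8\sum_{k=1}^Nx_k^2+4\sum_{k=1}^Ny_k^2+2y_{N+1}^2=\frac{\tau^2}{2N+1}\Big[16(1+\tau)^2N(N+1)+4N+2\Big].$$
Take $\tau=1/(4N)$. Since $(1+\tau)^2\le1+3\tau$, the bracket is at most $16N^2+32N+14$, which is less than $16(N+1)^2$. Now (8) proves Theorem 1(b), and (4) proves Corollary 2(a).

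**Corollary 2(b).** Take $\tau=1$ and the default start. The first bound follows from (8). The matrices $\hat L,\hat S,L_0,S_0$ have spectral norms bounded by an absolute constant, so $R^2\le C(t+1)$. The second bound follows from (4).

**Corollary 3.** By Corollary 2(b) and the two Lipschitz properties, the error at $\Sigma_n$ is at least
$$(t+1)^{-1/2}-(K+1)|\Sigma_n-\Sigma^*|_F.$$
For Gaussian samples,
$$\mathbb E|\Sigma_n-\Sigma^*|_F^2=\frac{(\operatorname{tr}\Sigma^*)^2+|\Sigma^*|_F^2}{n-1}\le \frac{Cp^2}{n}.$$
Markov's inequality completes the proof. ∎

### A.4 Proofs of Theorem 4(b) and Corollary 5

**The instances.** Let $m\ge m_0+16$ and $\sigma=\langle u,v\rangle=\sqrt{m_0/m}$. Fix $r\in(0,1)$ and $\lambda$ such that
$$\nu:=\frac{\sigma^2(1+r)^2}{4r}-1>0,\qquad 8\sqrt{m_0}+3\le\lambda\le6m.$$
Fix also $d\ge h\ge1$. Below, $\tau>0$ is small. The required upper bounds on $\tau$, and the constants in $O(\tau)$, do not depend on $N$.

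Define
$$\ell_k=\tau(r^k-r^{2N+1-k})\quad(-1\le k\le N+1),\qquad x_k=\frac\sigma2(\ell_{k-1}+\ell_k)\quad(0\le k\le N+1).$$
Then $x_{N+1}=0$. For $0\le k\le N$,
$$\tau(1-r)r^k\le\ell_k\le\tau r^k,\qquad \ell_{k-1}+2\ell_k+\ell_{k+1}=\frac{(1+r)^2}{r}\,\ell_k.$$
Put
$$\mathbf f_k=(c_{k-1}+a_{k+1})\otimes v,\qquad\mathbf l_k=-\ell_k\mathbf f_k,\qquad\mathbf w_k=\ell_k\mathbf f_k-\mathbf s_k.$$
Condition 1 of Lemma 8 holds. Condition 2 reads $(\sigma\ell_{k-1}-x_k)+(\sigma\ell_k-x_k)=0$, which also holds. Moreover,
$$\langle\mathbf l_k,\mathbf w_k\rangle=\sigma\ell_k(x_k+x_{k+1})-2\ell_k^2=\nu|\mathbf l_k|^2.$$

Now set
$$\beta_k=\frac{\nu|\mathbf l_k|^2}{\lambda},\qquad\mathbf n_k=\lambda\mathbf l_k-\beta_k\mathbf w_k,\qquad Y_k=\frac{\mathbf n_k\mathbf n_k^T}{\langle\mathbf n_k,\mathbf l_k\rangle}+\mathbf w_k\vee\mathbf b_k.$$
The denominator equals $(\lambda-\nu\beta_k)|\mathbf l_k|^2$, which is positive for small $\tau$. We have $Y_k\mathbf b_k=\mathbf w_k$ and
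$$Y_k\mathbf g_k=\mathbf n_k+\beta_k\mathbf w_k+\nu|\mathbf l_k|^2\mathbf b_k=\lambda\mathbf g_k.$$

Let $P_k=\mathbf f_k\mathbf f_k^T/2$ and $P=\sum_kP_k$. These are orthogonal projections, and $|P|_\infty\le1/(8m)$. The quantities $|\mathbf l_k|$, $|\mathbf w_k|$ and $\beta_k/|\mathbf l_k|$ are all $O(\tau)$. Hence $\|Y_k-\lambda P_k\|=O(\tau)$, and orthogonality of the $U_k$ gives
$$\|Y-\lambda P\|+\|\hat L-(\lambda/\nu)P\|+\|\hat P-P\|=O(\tau). \tag{9}$$
Each $Y_k$ has one eigenvalue equal to $\lambda$, and its other eigenvalues are $O(\tau)$. Also $|Y|_\infty\le3/4+O(\tau)$ and $|X|_\infty=O(\tau)$. Lemma 8 therefore applies for small $\tau$. Taking $d$ large, independently of $N$, makes $\Sigma_n$ positive definite.

Since $|\mathbf w_t^+|=|\ell_tv-x_{t+1}u|\ge\ell_t\sqrt{1-\sigma^2}$, inequality (5) yields
$$|M-\hat\Sigma|_F\ge\sqrt{2(1-\sigma^2)}\,(1-r)\,\tau r^t\qquad(t\le N,\ M\in\mathcal M_t). \tag{10}$$
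For the projected start, (7) gives
$$0<R^2\le8\tau^2/(1-r^2). \tag{11}$$

**The margins.** The matrix $\Sigma_n-\hat S=\hat L+\hat W$ has eigenvalue $\lambda+\lambda/\nu+\beta_k$ on $\mathbf g_k$. Its other eigenvalues are at most $\lambda-1$ in magnitude. The entries of $\Sigma_n-\hat L=\hat S+\hat W$ have magnitude at least $2-O(\tau)$ on the support of $\hat S$, and satisfy (6) elsewhere. Both margin conditions hold with $\delta=\min(2/45,\lambda/\nu)$.

**The angle.** Let $Z\in\Omega$, and consider its column $Z_i$, with $i$ in cell $k$. Its support lies in $\{i\}\cup D$, where $D$ is the union of two half cells:

- the coordinates in cell $k-1$ with $j\in J$ and a prescribed value of $bc$;
- the coordinates in cell $k+1$ with $j\in J$ and a prescribed value of $ab$.

On either half cell, the functions $a$ and $c$ are orthogonal. Only $\mathbf f_{k-2},\mathbf f_k,\mathbf f_{k+2}$ can meet $D$. After division by $\sqrt2$, their restrictions to $D$ are therefore orthogonal, with squared norms at most $\sigma^2/2$. Only $\mathbf f_{k-1},\mathbf f_{k+1}$ can meet $i$, and $P_{ii}\le1/(8m)\le\sigma^2/2$. It follows that $|PZ_i|^2\le\sigma^2|Z_i|^2/2$.

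Summing over columns and using (9), we obtain
$$|\mathcal P_TZ|_F\le\sqrt2\,|\hat PZ|_F\le(\sigma+O(\tau))\,|Z|_F. \tag{12}$$

**Theorem 4(b).** Since $r<q<1$ and $\cos^2\theta=4q/(1+q)^2$, we can choose admissible $m_0,m$ with
$$\frac{4r}{(1+r)^2}<\frac{m_0}{m}<\cos^2\theta.$$
Take $\lambda=8\sqrt{m_0}+3$ and $h=1$. By (12), the solution is $(\theta,\delta)$-regular for all small $\tau$. With the projected start, (10) and (11) prove the claim.

**Corollary 5.** Take $m_0$ large, $\lambda=6(8m_0+1)$ and $m=41\lambda^2$. Put
$$L^*=\lambda(1+1/\nu)P,\qquad S^*=(d+1)I+(h+1)H.$$
Every row and column of $S^*$ has at most $8m_0+1$ nonzero entries, so $1\le\mu\le\lambda/6$. A tangent matrix at $L^*$ satisfies $Z=PZ+(I-P)ZP$, and $P$ is itself such a matrix. Therefore
$$\frac1{16m}\le|P|_\infty\le\xi\le2\max_i\sqrt{P_{ii}}\le\frac2{\sqrt{8m}}\le\frac1{9\lambda}.$$
Choose $r$ so that $\nu>0$ and $1/\nu>C_2(16m)^2$. Then choose $h>\max(1,C_3\lambda)$, and finally choose $d$ large. This gives properties 1 and 2.

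By (9), $\Sigma_n-\Sigma^*=\Delta-I+O(\tau)$ in spectral norm. Furthermore,
$$\|\Delta-I\|\le1,\qquad|\Delta-I|_\infty\le\max\Big\{\frac{\lambda}{8m}+O(\tau),\ \frac2{m_0-1}\Big\}.$$
Property 3 follows when $m_0$ is large and $\tau$ is a small constant. Property 4 is (10) with this $\tau$. ∎

### A.5 Proofs of the upper bounds

**Theorem 1(a).** Let $\hat B_k=\hat S$ for even $k$ and $\hat B_k=\hat L$ for odd $k$. Put $\hat Q_k=\hat B_k+\gamma_k\hat W$. By (3), the thresholding map in step $k$ sends $\hat Q_k$ to $\hat B_k$. Since $\Sigma_n=\hat B_k+\hat B_{k+1}+\hat W$,
$$\Sigma_n+\hat Q_k-2\hat B_k=\hat B_{k+1}+(\gamma_k+1)\hat W=\hat Q_{k+1}.$$
Thus $(\hat Q_k)$ follows the same recursion as $(Q_k)$.

Both thresholding maps are proximal maps of convex functions. For such a map, $\mathrm{id}-\operatorname{prox}$ and $\mathrm{id}-2\operatorname{prox}$ are nonexpansive. Hence
$$\gamma_{2t}|\Sigma_{(t)}-\hat\Sigma|_F=|(Q_{2t}-B_{2t})-(\hat Q_{2t}-\hat B_{2t})|_F\le|Q_0-\hat Q_0|_F.$$
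Finally, $\hat Q_0=(\Sigma_n-\hat L+\hat S)/2$, so the right side is at most $R/\sqrt2$. ∎

**Theorem 4(a).** We first expand $\mathcal C$ with a dimension-free remainder. For symmetric $B$, write $\operatorname{abs}(B)=(B^2)^{1/2}$. This map is the reflection in the positive semidefinite cone, so it is nonexpansive in Frobenius norm.

Suppose $\operatorname{abs}(B)\succeq\delta I$. For symmetric $E$, the difference $D=\operatorname{abs}(B+E)-\operatorname{abs}(B)$ satisfies
$$\operatorname{abs}(B)D+D\operatorname{abs}(B)=BE+EB+E^2-D^2.$$
In an eigenbasis of $B$, with eigenvalues $\omega_i$, this shows that $D$ is within Frobenius distance $|E|_F^2/\delta$ of the matrix with entries
$$\frac{\omega_i+\omega_j}{|\omega_i|+|\omega_j|}\,E_{ij}.$$
These multipliers are the divided differences of the absolute value.

Apply this to $\mathcal C(A)=\{\operatorname{abs}(A+\lambda I)-\operatorname{abs}(A-\lambda I)\}/2$ at $A=\Sigma_n-\hat S$. We obtain
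$$|\mathcal C(A-E)-\hat W+\mathcal JE|_F\le|E|_F^2/\delta, \tag{13}$$
where $\mathcal J$ multiplies entries, in an eigenbasis of $A$, by the divided differences of the clipping function. They lie in $[0,1]$ and equal 1 when both eigenvectors lie in the kernel of $\hat L$. Thus $\mathrm{id}-\mathcal P_T\preceq\mathcal J\preceq\mathrm{id}$. By regularity, the compression of $\mathcal J$ to $\Omega$ has spectrum in $[\sin^2\theta,1]$.

Let $E_k=S_k-\hat S$ and $e_k=(E_k,E_{k-1})$, and let $|e_k|$ be the joint Frobenius norm. The argument of $\mathcal T_{\alpha\rho}$ in Algorithm 2 is $\hat S+\alpha\hat W+Z_k$, where
$$Z_k=E_k+\alpha\{\mathcal C(A-E_k)-\hat W\}+q^2(E_k-E_{k-1}),\qquad|Z_k|_F\le7|e_k|.$$
If $7|e_k|\le\delta$, the entrywise margin and $\alpha\ge1$ imply that $E_{k+1}$ is the projection of $Z_k$ onto $\Omega$. For $R\le\delta/C$, this gives $e_2\in\Omega^2$ and $|e_2|\le CR$.

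As long as $e_k\in\Omega^2$ and $7|e_k|\le\delta$, inequality (13) yields
$$|e_{k+1}-\mathcal Ke_k|\le4|e_k|^2/\delta.$$
Here $\mathcal K$ is an orthogonal sum of blocks
$$\begin{pmatrix}1+q^2-\alpha\zeta&-q^2\\1&0\end{pmatrix},\qquad\sin^2\theta\le\zeta\le1.$$
Since $\alpha=(1+q)^2$ and $\alpha\sin^2\theta=(1-q)^2$, the upper left entry lies in $[-2q,2q]$. Both eigenvalues therefore have modulus $q$. Each block has norm less than 3, so its Schur form gives $\|\mathcal K^j\|\le q^j+3jq^{j-1}$.

Fix $r'\in(q,r)$ and define $|e|_\circ=\sup_{j\ge0}(r')^{-j}|\mathcal K^je|$. Then $|e|\le|e|_\circ\le C|e|$, and
$$|e_{k+1}|_\circ\le\big(r'+C|e_k|/\delta\big)|e_k|_\circ.$$
If $R/\delta$ is small enough in terms of $\theta$ and $r$, induction preserves $7|e_k|\le\delta$ and gives $|e_{k+1}|_\circ\le r|e_k|_\circ$ for all $k\ge2$. The claim follows because $|\Sigma_{(t)}-\hat\Sigma|_F\le|E_{t-1}|_F$. ∎

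**Proposition 6.** Let $\mathcal B_t$ be the algebra generated by $\mathcal M_t$. Its complexification is closed under conjugate transposition and is therefore semisimple. Theorem 5 of Lichter et al. (2019) states that a strictly increasing chain of semisimple subalgebras of $\mathbb C^{p\times p}$ has at most $2p$ members. Hence $\mathcal B_t=\mathcal B_{t+1}$ for some $t<2p$.

Since $\mathcal B_t\subset\mathcal M_{t+1}\subset\mathcal B_{t+1}$, it follows that $\mathcal M_s=\mathcal B_t$ for every $s>t$. This closed space contains all outputs of Algorithm 1. By Theorem 1(a), it contains their limit $\hat\Sigma$. ∎

## References

Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 40:2452–2482.

Bredies, K. and Sun, H. (2016). Accelerated Douglas–Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282.

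Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145.

Chari, G. M., Jang, U., Ryu, E. K., and Açıkmeşe, B. (2026). Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint (cited from memory; not used in the proofs).

Fält, M. and Giselsson, P. (2017). Optimal convergence rates for generalized alternating projections. In *IEEE Conference on Decision and Control*.

Farnè, M. and Montanari, A. (2021). Large factor model estimation by nuclear norm plus $l_1$ norm penalization. arXiv:2104.02422.

Fürer, M. (2001). Weisfeiler–Lehman refinement requires at least a linear number of iterations. In *ICALP*.

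Jang, U., Das Gupta, S., and Ryu, E. K. (2023). Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

Liang, J., Fadili, J., and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27:408–437.

Lichter, M., Ponomarenko, I., and Schweitzer, P. (2019). Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. In *LICS*. arXiv:1905.03008.

Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979.

Luo, X. (2011). Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

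Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17.

Qian, C. and Morris, C. (2026). On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*.
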